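# Delayed Bandits: How Informative Must Intermediate Observations Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $K$-armed bandit with intermediate observations, each action reveals a state at once and its loss $d$ rounds later. Esposito et al. (2023) studied two extremes: the state determines the mean loss, or it says nothing about it. We determine the minimax regret over $T$ rounds for an arbitrary known relation between states and losses. Let $\omega(n,\alpha)$ be the largest gap in mean loss that $n$ states cannot detect with advantage above $\alpha$. Within logarithmic factors that depend neither on the relation nor on the state space, the minimax regret is

$$\sqrt{KT}+\sqrt{dT}\;\omega\big(d,\tfrac14\sqrt{d/T}\big)+d\;\omega\big(\lceil d/K\rceil,\tfrac14\big).$$

Hence states can remove the whole cost of delay even when all the states seen during one delay are barely more informative than a coin toss. Our algorithm bets on short-term trends of a few randomly chosen actions, and its profit cancels the regret caused by stale weights. We also give an upper bound for the case where the relation is unknown.

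## 1 Introduction

Early signs are seldom conclusive. A biomarker may capture only part of the effect of a drug, an early test may be a very noisy reading of the final outcome, and an early follow-up may reach only some of the patients. In this paper we ask how good such a sign must be to make up for the wait.

Esposito et al. (2023) studied delayed Bandits with Intermediate Observations (BIO), where an action produces an immediately visible state and a loss that arrives $d$ rounds later. If the map from states to losses is adversarial, they show that the regret is of order $\sqrt{(K+d)T}$, as it is without states. If every state has a fixed loss distribution, they show that the states can help. The latter assumption is essentially Prentice's (1989) criterion for a perfect surrogate, and the three examples above need not satisfy it.

We describe what is known about the states by a *link*, which is any convex set of joint laws of state and loss. The adversary picks a law from the link for every action and round. Our main result, Theorem 2.1, gives the minimax regret for every link whose mean losses span a constant range. The table lists some instances, which are derived in Section 6.

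| What the state reveals | Regret (within log factors) |
|---|---|
| Nothing | $\sqrt{(K+d)T}$ |
| The mean loss, up to an error $\zeta$ | $\sqrt{KT}+\zeta\sqrt{dT}$ |
| A binary loss, correctly with probability $(1+\gamma)/2$ | $\sqrt{KT}+\min\{\sqrt{dT},\sqrt d/\gamma\}+\min\{d,\sqrt{Kd}/\gamma\}$ |
| A binary loss with probability $\gamma^2$, otherwise nothing | the previous row $+\min\{\sqrt{dT},\gamma^{-2}\}$ |
| A binary loss with a varying probability of tail index $\tau$ | $\sqrt{KT}+(dT)^{1/(2+2\tau)}+(dK^\tau)^{1/(1+\tau)}$ |

Three consequences stand out.

* **A vanishing advantage is enough.** The term $\sqrt{dT}$ is multiplied by the largest gap that $d$ states cannot detect with advantage of order $\sqrt{d/T}$. Take $K=2$, $d=T^{1/3}$ and $\gamma=T^{-1/3}$ in the third row. A full window of states then has advantage only about $T^{-1/6}$, yet the regret drops from $T^{2/3}$ to $\sqrt T$.
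* **Offline accuracy does not determine the value of a surrogate.** In both the third and the fourth row, $n$ states estimate a mean loss with error of order $\min\{1,1/(\gamma\sqrt n)\}$. With the parameters above, the first link removes the cost of delay and the second does not reduce it.
* **The coefficient of $\sqrt{dT}$ does not depend on $K$.** This holds although the $K$ actions share one state per round. The sharing appears only in the last term, which is at most $d$.

**Related work.** Intermediate observations were studied by Mann et al. (2019) with full information, and by Vernade et al. (2020) and Esposito et al. (2023) with bandit feedback. Baghi (2026) uses a known action-state map to reduce the dependence on $K$, with a delay term that remains $\sqrt{dT}$. Without states, the rate $\sqrt{(K+d)T}$ is due to Cesa-Bianchi et al. (2019) and was sharpened by Zimmert and Seldin (2020).

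Flaspohler et al. (2021) and Bar-On and Mansour (2024) use hints for the outstanding losses. For hints with error $\zeta$, the bandit bound of Bar-On and Mansour has a delay term of order at least $\sqrt{\zeta dT}$, and they ask whether small errors allow better bounds. The second row of the table gives the optimal answer for a known uniform error bound. Bounds based on the magnitude of individual hint errors give no improvement in the third row when $\gamma$ is small.

Moduli of continuity in functional estimation go back to Donoho and Liu (1991). Our passage from a modulus to an estimator adapts the duality arguments of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) to tests with small advantage. Betting on a discounted sum of past gains appears in Kapralov and Panigrahy (2011). Combining entropy with a log-barrier is also an established technique (Bubeck et al., 2018). To our knowledge, the characterization and the use of trend bets to pay for bandit delays are new.

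**Paper structure.** Section 2 defines the model and states the main theorem. Section 3 presents the algorithm, Section 4 its guarantees, and Section 5 the lower bounds. Section 6 works out the examples and Section 7 lists open questions. Deferred proofs are in the appendix.

## 2 Problem definition

There are $K$ actions, $T$ rounds and a known delay $d$, with $2\le K\le T$ and $1\le d\le T$. States lie in a measurable space $\mathcal S$. For a law $P$ on $\mathcal S\times[0,1]$, let $\mu(P)$ be its mean loss and $P_S$ its state marginal. We write $Pf=\int f\,dP_S$.

A **link** is a convex set $\mathcal C$ of such laws. Convexity costs no generality, because an oblivious adversary can produce mixtures by randomizing in advance.

Before the game, the adversary fixes $P_{t,a}\in\mathcal C$ for all $t$ and $a$. In round $t$ the learner picks $A_t$, and a fresh pair $(S_t,\ell_t)$ is drawn from $P_{t,A_t}$. The learner sees $S_t$ immediately and $\ell_t$ at the end of round $t+d$. With $\mu_t(a)=\mu(P_{t,a})$, the regret is

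$$R_T=\sum_{t=1}^T\mu_t(A_t)-\min_a\sum_{t=1}^T\mu_t(a).$$

Let $R_T^*(\mathcal C)$ be the minimax value of $\mathbb E[R_T]$ for a learner that knows $\mathcal C$. The **testing modulus** of the link is

$$\omega(n,\alpha)=\sup\big\{\mu(P)-\mu(Q):\ P,Q\in\mathcal C,\ d_{\rm TV}(P_S^{\otimes n},Q_S^{\otimes n})\le\alpha\big\}.$$

We set

$$\omega_1=\omega\big(d,\tfrac14\sqrt{d/T}\big),\qquad \omega_2=\omega\big(\lceil d/K\rceil,\tfrac14\big),\qquad \mathcal M=\sqrt{KT}+\sqrt{dT}\,\omega_1+d\,\omega_2 .$$

Call a link *regular* if two of its laws have mean losses at least $1/2$ apart and its state marginals have densities with respect to a common $\sigma$-finite measure. The second condition is automatic for countable $\mathcal S$.

**Theorem 2.1.** There is a universal constant $C$ such that, for every regular link and all $K,d,T$,

$$\mathcal M/72\ \le\ R_T^*(\mathcal C)\ \le\ C\,\mathcal M\ln^7T .$$

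## 3 Algorithm

Our algorithm, TrendBIO, reads the states through *scores*, which are bounded measurable functions $f:\mathcal S\to\mathbb R$. The bias and the second moment of a score are

$$b(f)=\sup_{P,Q\in\mathcal C}\big\{(\mu(P)-Pf)-(\mu(Q)-Qf)\big\},\qquad v(f)=\sup_{P\in\mathcal C}Pf^2 .$$

The input is a number $M\ge\sqrt{KT}$, a *fine* score $f$ and a *coarse* score $h$, satisfying

$$\|f\|_\infty\le M,\qquad v(f)\le M^2/d,\qquad b(f)\le M/\sqrt{dT},\tag{1}$$

$$\|h\|_\infty\le M/K,\qquad v(h)\le M^2/(Kd),\qquad b(h)\le M/d.\tag{2}$$

We make no attempt to optimize constants. Let

$$\Lambda=\lceil10\ln T\rceil,\qquad \kappa=\frac1{6\Lambda},\qquad \varepsilon=\frac{2^{-19}}{\Lambda^{2}},\qquad B=\frac{16\Lambda^2M}{\varepsilon^2},$$

$$D(w)=B\Big(1+\frac1{Kw}\Big),\qquad \psi(w)=B\Big(\ln w-\frac1{Kw}\Big).$$

In each round a fair coin $J_t\in\{0,1\}$ decides which of two components acts.

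**The base learner ($J_t=1$).** It keeps weights $w_t(a)>0$ and samples from $q_t\propto w_t$. To *move* a weight $w$ by $x$ means to replace it with $\psi^{-1}(\psi(w)+x)$. The regret of $q_t$ against action $a$ has an immediate estimate and a delayed estimate:

$$\check r_t(a)=2J_t\,h(S_t)\Big(1-\frac{\mathbb 1[A_t=a]}{q_t(a)}\Big),\qquad \tilde r_t(a)=2J_t\,\ell_t\Big(1-\frac{\mathbb 1[A_t=a]}{q_t(a)}\Big).$$

Time is cut into *blocks* of $d$ rounds. Each action further cuts the blocks into its own *epochs*, during which its weight is constant. For an epoch $e$ of action $a$, we write $w_e$ for its weight, $|e|$ for its length and $D_e=D(w_e)$. We write $\check r(e)=\sum_{t\in e}\check r_t(a)$, and likewise for other sequences.

An epoch normally ends with its block. It is then *pending* until its losses arrive. If the coarse score reports a large change, an *alarm* ends the epoch and the weight moves at once.

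**The trend follower ($J_t=0$).** Each epoch is *watched* with probability proportional to its weight. The trend follower samples from

$$p_t=q_t+\kappa\sum_{a\text{ watched}}\big(2+u_t(a)\big)(\delta_a-q_t),\tag{3}$$

where $\delta_a$ is the point mass at $a$ and $u_t(a)\in[-1,1]$ is a *bet*. A watched action is thus sampled often, however large $K$ is. For each watched action, a discounted sum is updated by

$$X_{t+1}(a)=\frac d{d+1}\big(X_t(a)+\hat g_t(a)\big),\qquad \hat g_t(a)=2(1-J_t)f(S_t)\,\frac{q_t(A_t)-\mathbb 1[A_t=a]}{p_t(A_t)}.\tag{4}$$

The bet $u_t(a)$ is $X_t(a)/\big(8\varepsilon D(w_t(a))\big)$, clipped to $[-1,1]$.

> **Algorithm 1: TrendBIO**
>
> **Initialize:** every action has weight $1/K$, a new epoch, and no pending epoch.
>
> **For** $t=1,\dots,T$:
> 1. For each action $a$ whose epoch begins now, set $X_t(a)=0$ and independently declare the epoch watched with probability $w_t(a)/(4\Lambda)$.
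> 2. Toss $J_t$. Draw $A_t\sim q_t$ if $J_t=1$ and $A_t\sim p_t$ otherwise.
> 3. Observe $S_t$ and apply (4) to the watched actions.
> 4. For each action, with current epoch $e$ and pending epoch $e^-$:
>    * *Alarm.* If $|\check r(e)|\ge\varepsilon D_e$, move the weight by $\check r(e)+\check r(e^-)+6\varepsilon^2D_e$. Open a new epoch, with nothing pending.
>    * *End of block.* Otherwise, if $d$ divides $t$, move the weight by $\tilde r(e^-)$. Make $e$ the pending epoch and open a new one.
> 5. If the weights sum to more than $4\Lambda$, *restart* by initializing again.

Sums over a missing or empty epoch are zero. At the end of a block, $e^-$ lies in the previous block, so its losses have arrived. If more than $\Lambda$ actions are ever watched at once, we use $p_t=q_t$ from that round on.

## 4 Regret Analysis

**Theorem 4.1.** If $M\ge\sqrt{KT}$ and (1) and (2) hold, then TrendBIO has $\mathbb E[R_T]\le3B\Lambda=O(M\ln^7T)$.

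The proof shows that one quantity governs both the regret of the base learner and the profit of the trend follower. Define

$$r_t(a)=\langle q_t,\mu_t\rangle-\mu_t(a),\qquad g_t(a)=2(1-J_t)\,r_t(a),$$

$$\Pi=\sum_{t=1}^T(1-J_t)\langle q_t-p_t,\mu_t\rangle,\qquad \mathcal V=\sum_e\frac{w_e}{D_e}\,g(e)^2,$$

where the last sum runs over all epochs of all actions. For a best action $a^*$,

$$\mathbb E[R_T]=\mathbb E\sum_t r_t(a^*)-\mathbb E[\Pi].\tag{5}$$

Let $\mathcal G$ be the concentration event defined in Appendix B.1.

**Lemma 4.2 (Cost of stale weights).** For every $a$, we have $\mathbb E\sum_tr_t(a)\le2B\Lambda+142\,\mathbb E[\mathbb 1_{\mathcal G}\mathcal V]$.

**Lemma 4.3 (Profit from trends).** We have $\mathbb E[\Pi]\ge142\,\mathbb E[\mathbb 1_{\mathcal G}\mathcal V]-3\Lambda M$.

Inserting the two lemmas in (5) proves Theorem 4.1. They are proved in Appendices B.2 and B.3.

The second lemma explains why very weak signals suffice. A bet is linear in the observations unless it is clipped, and the epochs do not depend on those observations. The noise of the fine score therefore has no effect on the expected profit, provided it rarely causes clipping.

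It remains to obtain scores from the modulus.

**Lemma 4.4 (Scores from tests).** For a regular link, $n\ge1$, $\alpha\in(0,1)$ and $\omega=\omega(n,\alpha)$, there is a score $f$ with

$$\|f\|_\infty\le8n\omega/\alpha,\qquad v(f)\le32n\omega^2/\alpha^2,\qquad b(f)\le4\omega .$$

The proof is in Appendix A.

*Proof of the upper bound in Theorem 2.1.* Take $M=32\mathcal M$. Lemma 4.4 with $(n,\alpha)=(d,\frac14\sqrt{d/T})$ gives $\|f\|_\infty\le32\sqrt{dT}\omega_1$, $v(f)\le512T\omega_1^2$ and $b(f)\le4\omega_1$. So (1) holds.

With $(n,\alpha)=(\lceil d/K\rceil,\frac14)$ it gives $\|h\|_\infty\le32n\omega_2$, $v(h)\le512n\omega_2^2$ and $b(h)\le4\omega_2$. Since $d\omega_2\le Kn\omega_2\le d\omega_2+K\le\mathcal M$, condition (2) holds. Now apply Theorem 4.1. ∎

**Unknown links.** When $M\ge d$, the score $h=0$ satisfies (2), so the base learner needs no knowledge of the link. The fine score can then be learned from a class of candidates.

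**Theorem 4.5.** Let $\mathcal F$ be a set of $N\ge3$ scores, let $M_0\ge d$, and let $M\ge\max\{\sqrt{KT},M_0\sqrt{\ln N}\}$. A variant of TrendBIO that knows $\mathcal F$, $M_0$ and $M$, but not the link, has $\mathbb E[R_T]=O(M\ln^7T)$ on every link for which some $f\in\mathcal F$ satisfies

$$\|f\|_\infty\le M_0,\qquad v(f)\le M_0^2/d,\qquad b(f)\le\min\{1,M/\sqrt{dT}\}.$$

The size of the class multiplies neither $\sqrt{KT}$ nor the bias term $b(f)\sqrt{dT}$. The proof is in Appendix B.4. Theorems 4.1 and 4.5 do not require regularity.

## 5 Lower Bounds

Each term of $\mathcal M$ has its own construction.

**Theorem 5.1.** For a regular link, $R_T^*(\mathcal C)\ge\sqrt{KT}/40$.

*Proof.* Take $P,Q\in\mathcal C$ with $\Delta=\mu(P)-\mu(Q)\ge1/2$. Given a bandit problem with binary losses, replace each 1 by $P$ and each 0 by $Q$. This multiplies the regret by $\Delta$, and a bandit learner can simulate the resulting observations. For binary losses and $K\le T$, every bandit learner has worst-case expected regret at least $\sqrt{KT}/20$ (Auer et al., 2002, Theorem 5.1). ∎

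**Many weakly predictable blocks.** We use the block construction of Weinberger and Ordentlich (2002), but must now account for the learner's ability to profit from the states.

**Theorem 5.2.** For every link, $R_T^*(\mathcal C)\ge\sqrt{dT}\,\omega_1/16$.

*Proof.* Let $\alpha=\frac14\sqrt{d/T}$ and $m=\lfloor T/d\rfloor$. Take $P,Q$ admissible in the definition of $\omega_1$, with gap $\Delta>0$. Draw independent uniform signs $\xi_1,\dots,\xi_m$. In block $j\le m$, action 1 has law $Q$ if $\xi_j=1$ and law $P$ otherwise. All other laws are $(P+Q)/2$, whose mean loss we call $\bar\mu$.

An action chosen in block $j$ depends on $\xi_j$ only through at most $d$ states of action 1. Hence $\mathbb E[\xi_j\mathbb 1[A_t=1]]\le\alpha/2$, and the learner's expected loss is at least $T\bar\mu-md\Delta\alpha/4$.

By Khintchine's inequality, the best action has expected loss

$$T\bar\mu-\frac{d\Delta}4\,\mathbb E\Big|\sum_j\xi_j\Big|\le T\bar\mu-\frac{d\Delta}4\sqrt{m/2}.$$

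Since $\alpha\le1/(4\sqrt m)$ and $m\ge T/(2d)$, the expected regret is at least

$$\frac{d\Delta\sqrt m}4\Big(\frac1{\sqrt2}-\frac14\Big)\ge\frac{\Delta\sqrt{dT}}{16}.$$

Some fixed sign sequence attains this bound. Take the supremum over $P,Q$. ∎

**One hidden action.** Before any loss arrives, the learner must search the actions using states alone.

**Theorem 5.3.** For every link, $R_T^*(\mathcal C)\ge d\,\omega_2/16$.

*Proof.* Take $P,Q$ admissible for $\omega_2$, with gap $\Delta>0$. Let $n=\lceil d/K\rceil$, $m=\lceil d/2\rceil$ and $k=\min\{n,\lfloor m/2\rfloor\}$. Let $N_a$ count the plays of $a$ in the first $m$ rounds.

At most $\max\{1,m/(n+1)\}\le K/2$ actions have $N_a>k$. So when all laws equal $P$, some action $a$ has $\mathbb P(N_a\le k)\ge1/2$.

Now give $a$ the law $Q$ in the first $m$ rounds. The event $\{N_a\le k\}$ depends on this change only through the first $k\le n$ states of $a$, so it still has probability at least $1/4$. On this event the regret is at least $\Delta m/2$, and the regret is never negative. ∎

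The three theorems give $\mathcal M\le(40+16+16)R_T^*(\mathcal C)$, which completes the proof of Theorem 2.1.

## 6 Examples

In each example, the upper bound follows from Theorem 4.1 with explicit scores. The lower bound follows from Section 5 with explicit pairs of laws. The zero score satisfies (1) when $M\ge\sqrt{dT}$ and (2) when $M\ge d$. In particular, it serves as the coarse score whenever $d\le K$, and the last term of each rate is then at most $\sqrt{KT}$.

**Example 1: imperfect surrogates.** Let $\theta:\mathcal S\to[0,1]$ attain 0 and 1. Let $\mathcal C$ consist of the laws with $|\mu(P)-P\theta|\le\zeta$, where $\zeta\le1$. The scores $f=h=\theta$ allow $M=\sqrt{KT}+2\zeta\sqrt{dT}$. Attaching the losses $0$ and $\zeta$ to a state with $\theta=0$ shows that $\omega_1\ge\zeta$. This gives the second row of the table, and $\zeta=1$ gives the first.

If $\theta$ is unknown and $\mathcal S$ is finite, apply Theorem 4.5 with $\mathcal F=\{0,\frac1T,\dots,1\}^{\mathcal S}$ and $M_0=d$. The upper bound increases by $\tilde O(d\sqrt{|\mathcal S|})$. The case $\zeta=0$ covers the stochastic losses of Esposito et al. Their $\sqrt{\min\{|\mathcal S|,d\}T}$ lower bound does not apply here, because it uses losses correlated across rounds.

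**Example 2: noisy readings and rare readings.** Losses are binary with arbitrary distribution, and $\gamma\in(0,1]$.

In the *noisy* link, the binary state equals the loss with probability $(1+\gamma)/2$. The score $s\mapsto s/\gamma$ has $b=0$, $v\le\gamma^{-2}$ and supremum $\gamma^{-1}$.

In the *rare* link, the state shows the loss with probability $\gamma^2$ and is otherwise blank. Take the shown loss divided by $\gamma^2$, with a blank scored as zero. This score has $b=0$, $v\le\gamma^{-2}$ and supremum $\gamma^{-2}$.

Using these scores or the zero score for each of $f$ and $h$ gives the upper bounds in the third and fourth rows.

For the lower bounds, take mean losses $(1\pm\Delta)/2$ with $\Delta\le1/2$. By Pinsker's inequality, the laws of $n$ states are $O(\gamma\Delta\sqrt n)$ apart in both links. In the rare link they are also at most $n\gamma^2\Delta$ apart. Hence $\omega(n,\alpha)=\Omega(\min\{1,\alpha/(\gamma\sqrt n)\})$ in both links, and $\omega(n,\alpha)=\Omega(\min\{1,\alpha/(\gamma^2n)\})$ in the rare one. These match the upper bounds.

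**Example 3: uneven follow-up.** The state contains a rational number $z\in(0,1]$. Given $z$ and the binary loss, the state also shows the loss with probability $z$. The joint law of $z$ and the loss is arbitrary subject to $\mathbb P(z\le x)\le x^\tau$ for all $x\in(0,1]$, where $\tau\in(0,1)$ is fixed.

Score a shown loss $\ell$ as $\ell\,\mathbb 1[z>x]/z$, and a blank as zero. This score has $b\le x^\tau$ and supremum at most $1/x$. Also

$$v\le1+\int_1^{1/x}y^{-\tau}\,dy\le\frac{x^{\tau-1}}{1-\tau}.$$

Take $x=(dT)^{-1/(2+2\tau)}$ for $f$ and, if $d>K$, take $x=(K/d)^{1/(1+\tau)}$ for $h$. This gives the upper bound in the last row, with constants depending on $\tau$.

For the lower bound, let $z=x$ with probability $x^\tau$ and $z=1$ otherwise. Compare the loss $\mathbb 1[z=x]$ with the loss $0$. The gap is $x^\tau$, and the laws of $n$ states are at most $nx^{1+\tau}$ apart. So $\omega(n,\alpha)\ge(\alpha/n)^{\tau/(1+\tau)}$, which matches. A continuum of regret exponents therefore occurs.

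## 7 Future Work

Our bounds hold in expectation against oblivious adversaries, and the constants and logarithmic factors are far from practical. The upper bounds extend to delays $d_t\le d$ by holding early losses back, but we do not know the minimax rate for a general delay sequence. For unknown links, Theorem 4.5 gives only an upper bound. A characterization for arbitrary families of links remains open.

## A Auxiliary Results

We use throughout that $\Lambda\ge7$, $e^{-\Lambda}\le T^{-10}$, $M\ge K$ and $M^2\ge KT\ge2T$.

**Lemma A.1 (Freedman, 1975).** Suppose a martingale starts at zero, has increments bounded by $c$ in absolute value, and has total conditional variance at most $V$. With probability at least $1-2e^{-\Lambda}$, its absolute value never exceeds $\sqrt{2V\Lambda}+\frac23c\Lambda$.

**Lemma A.2.** Let $\Phi(w)=B(w+\frac1K\ln w)$. If $w$ is moved by $x$ to $w'$, and $|x|\le D(w)/2$, then

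$$\frac w2\le w'\le2w,\qquad |w'-w|\le\frac{2w|x|}{D(w)},\qquad \Phi(w')-\Phi(w)\le wx+\frac{wx^2}{D(w)}.$$

*Proof.* Let $D=D(w)$ and $w_y=\psi^{-1}(\psi(w)+y)$. Since $\psi'(w)=D(w)/w$, differentiation in $y$ gives

$$(\ln w_y)'=1/D(w_y),\qquad |(D(w_y))'|\le1,\qquad(\Phi(w_y))'=w_y.$$

Thus $D(w_y)\ge D-|y|$, and integrating gives $|\ln(w_y/w)|\le-\ln(1-|y|/D)$. This proves the first two claims for all $|y|\le D/2$. Integrating the second from $0$ to $x$ gives the third. ∎

**Lemma A.3 (Discounted betting).** Let $n\le d$ and $\rho=d/(d+1)$. Suppose $|g_t|\le2$ and $|m_t-g_t|\le\beta$ for $t=1,\dots,n$. Put $\bar X_t=\sum_{s<t}\rho^{t-s}m_s$ and $Y_s=\sum_{t>s}\rho^{t-s}g_t$. Then

$$\sum_{t=1}^n\bar X_tg_t+n\Big(2+\frac{d\beta^2}2\Big)\ \ge\ \frac12\Big(Y_0^2+\frac1d\sum_{s=0}^nY_s^2\Big)\ \ge\ \frac14\Big(\sum_{t=1}^ng_t\Big)^2 .$$

*Proof.* We have $\sum_t\bar X_tg_t=\sum_{s\ge1}m_sY_s$, $Y_n=0$, and $(1+1/d)Y_{s-1}=g_s+Y_s$. Squaring the last identity and summing over $s$ gives

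$$2\sum_{s\ge1}g_sY_s\ge Y_0^2+\frac2d\sum_{s\ge0}Y_s^2-4n.$$

Adding the inequalities $2(m_s-g_s)Y_s\ge-Y_s^2/d-d\beta^2$ proves the first claim.

Summing the identity itself gives $\sum_tg_t=Y_0+\frac1d\sum_{s=0}^{n-1}Y_s$. The second claim follows from Cauchy–Schwarz and $n\le d$. ∎

**Proof of Lemma 4.4.** Nearby mixtures of two laws with different means show that $\omega>0$. Let $L=8n\omega/\alpha$ and $\lambda=\alpha^2/(16n\omega)$. For $\|f\|_\infty\le L$, define

$$F(f;P,Q)=\mu(P)-\mu(Q)-Pf+Qf+\lambda(Pf^2+Qf^2).$$

It suffices to find $f$ with $F(f;P,Q)\le4\omega$ for all $P,Q\in\mathcal C$. Dropping the last term then bounds $b(f)$, and taking $P=Q$ bounds $v(f)$.

The ball of radius $L$ in $L^\infty$ of the dominating measure is weak-* compact. The function $F$ is affine in $(P,Q)$. It is convex and weak-* lower semicontinuous in $f$, because $Pf^2=\sup_\phi P(2\phi f-\phi^2)$, with the supremum over bounded $\phi$. Under these conditions the minimum over $f$ and the supremum over $(P,Q)$ can be exchanged (Fan, 1953). So we fix $P,Q$ and show that $\min_fF\le4\omega$.

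Write the state densities of $P$ and $Q$ as $\bar p+\delta$ and $\bar p-\delta$, and let $\Delta=\mu(P)-\mu(Q)$. Split $\delta=\delta_1+\delta_2$, where $\delta_1=\delta\,\mathbb 1[|\delta|\le2\lambda L\bar p]$. Choosing $f=\delta/(2\lambda\bar p)$, clipped to $[-L,L]$, gives

$$F\le\Delta-\Xi,\qquad \Xi=\int\frac{\delta_1^2}{2\lambda\bar p}+L\int|\delta_2| .$$

Suppose that $\Delta>\Xi+4\omega$, and let $y_0=2\omega/\Delta<1/2$. For $|y|\le y_0$, the law $P_y=\frac{1+y}2P+\frac{1-y}2Q$ lies in $\mathcal C$ and has state density $p_y=\bar p+y\delta\ge\bar p/2$. The $L^1$ norm of $\partial_y\,p_y^{\otimes n}$ is

$$\mathbb E_y\Big|\sum_{i=1}^n\frac{\delta(S_i)}{p_y(S_i)}\Big|\le\sqrt{n\int\frac{\delta_1^2}{p_y}}+2n\int|\delta_2|\le2\sqrt{n\lambda\Xi}+\frac{2n\Xi}L .$$

For the first inequality, we used $\int\delta=0$ to center the two parts separately. We then bounded the first part by its standard deviation and the second by the triangle inequality.

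Integrate over $[-y_0,y_0]$ and use $y_0\Xi\le2\omega$ and $y_0^2\Xi\le\omega$. The total variation distance between $n$ states from $P_{y_0}$ and $n$ states from $P_{-y_0}$ is at most

$$2\sqrt{n\lambda\omega}+4n\omega/L=\alpha.$$

But their mean losses differ by $y_0\Delta=2\omega$, which contradicts the definition of $\omega$. ∎

## B Proofs for the Upper Bounds

### B.1 Concentration for the base learner

Let $\mathcal B$ be the $\sigma$-field generated by all coins $J_t$ and the data of all rounds with $J_t=1$. The weights and epochs are $\mathcal B$-measurable. Since the adversary is oblivious, this process is unaffected by the watching decisions and by the data of the other rounds. In B.1 and B.2, conditional moments refer to the past of this process.

Fix an epoch $e$ of action $a$, and let $\sigma=MD_e/B\ge M$. During the epoch,

$$1/q_t(a)\le4\Lambda/w_e\le4\Lambda KD_e/B.$$

We have $|\check r_t(a)|\le2\|h\|_\infty/q_t(a)$, and the conditional second moment of $\check r_t(a)$ is at most $2v(h)/q_t(a)$. The same bounds hold for $\tilde r_t(a)$ and $g_t(a)$, with $\|h\|_\infty$ and $v(h)$ replaced by 1. By (2), all three variables are bounded by $8\Lambda\sigma$ and have conditional second moment at most $8\Lambda\sigma^2/d$.

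The conditional means of $\tilde r_t(a)$ and $g_t(a)$ equal $r_t(a)$. That of $\check r_t(a)$ is within $b(h)\le\sigma/d$ of $r_t(a)$.

Let $\mathcal G$ be the event on which both of the following hold.

1. On every initial segment of every epoch $e$, the sums of $\check r$, $\tilde r$ and $g$ are each within $\varepsilon^2D_e$ of the sum of $r$.
2. $\sum_{t:J_t=1}2/q_t(A_t)\le T^3$.

Apply Lemma A.1 for each of the three sequences, each action and each possible starting round, stopping when the epoch ends. The resulting error, including bias, is at most

$$4\Lambda\sigma+\tfrac{32}3\Lambda^2\sigma+\sigma\le16\Lambda^2\sigma=\varepsilon^2D_e.$$

So the first property fails with probability at most $6KTe^{-\Lambda}\le1/T$. The sum in the second property has mean $KT\le T^2$. Markov's inequality therefore gives $\mathbb P(\mathcal G^c)\le2/T$.

By the alarm rule, initial sums of $\check r$ are at most $(\varepsilon+\varepsilon^2)D_e$ in absolute value. Hence, on $\mathcal G$,

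$$\text{all initial sums of }\tilde r\text{ and }g\text{ in }e\text{ have absolute value at most }2\varepsilon D_e,\tag{6}$$

$$|\tilde r(e)|\ge\varepsilon D_e/2\quad\text{if }e\text{ ends with an alarm.}\tag{7}$$

### B.2 Proof of Lemma 4.2

Work on $\mathcal G$ and put $E_e=w_e\tilde r(e)^2/D_e$. A *phase* is a maximal stretch of rounds without a restart. For the analysis only, we close each phase after its last execution of step 4 by moving every weight by $\tilde r(e)+\tilde r(e^-)$. Here the current epoch $e$ may be empty. Call the resulting weights $w^\circ(a)$.

**Size of a move.** We show by induction that every move, including the closing one, satisfies $|x|\le D_e/2$ and has the form

$$x=\iota\,\tilde r(e)+\tilde r(e^-)+\xi,\qquad\iota\in\{0,1\},\qquad0\le\xi\le12\varepsilon^2D_e,\tag{8}$$

with $\xi=0$ unless there is an alarm.

A pending epoch immediately precedes the current one. By the induction hypothesis and Lemma A.2, their weights differ by a factor of at most 2, and so do their values of $D$. Consequently $\check r(e)+\check r(e^-)$ is within $6\varepsilon^2D_e$ of $\tilde r(e)+\tilde r(e^-)$, which gives (8). Then (6) gives $|x|\le7\varepsilon D_e\le D_e/2$.

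Every epoch of the phase contributes its $\tilde r$-sum to exactly one move.

**Change of potential.** By (7), $w_e\xi\le48E_e$ and $w_e\xi^2/D_e\le E_e$. The ratio $w/D(w)$ changes by a factor of at most 4 between consecutive epochs. Therefore

$$w_ex^2/D_e\le6E_e+12E_{e^-}.$$

If $e^-$ exists, let $e^{--}$ be the epoch that was pending during $e^-$. The weight went from $w_{e^-}$ to $w_e$ by a move of $\tilde r(e^{--})$. By Lemma A.2,

$$|w_e-w_{e^-}|\,|\tilde r(e^-)|\le\frac{2w_{e^-}}{D_{e^-}}\,|\tilde r(e^{--})\,\tilde r(e^-)|\le E_{e^-}+4E_{e^{--}}.$$

By Lemma A.2 again, the move (8) raises $\Phi$ by at most

$$\iota\,w_e\tilde r(e)+w_{e^-}\tilde r(e^-)+54E_e+13E_{e^-}+4E_{e^{--}} .$$

Sum over all moves of the phase. The linear terms add up to $\sum_t\sum_aw_t(a)\tilde r_t(a)$, which is zero by the definition of $\tilde r_t$. Each epoch appears at most once in each of the three roles. So

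$$\sum_a\big(\Phi(w^\circ(a))-\Phi(1/K)\big)\le71\sum_{e\text{ in the phase}}E_e.\tag{9}$$

**Counting phases.** The weights sum to at most $4\Lambda$ in the last round of the phase, and each then moves at most twice. So $w^\circ(a)\le16\Lambda$. Since $\xi\ge0$ in (8),

$$\sum_{t\text{ in the phase}}\tilde r_t(a)\le\psi(w^\circ(a))-\psi(1/K)\le B\big(\ln(16K\Lambda)+1\big)\le B\Lambda.\tag{10}$$

The left side is at least $-T^3$ by the second property of $\mathcal G$. If $Kw^\circ(a)\le1$, the middle term is at most $B\big(1-1/(Kw^\circ(a))\big)$. Thus $Kw^\circ(a)\ge T^{-4}$ in all cases.

A phase that ends with a restart has $\sum_aw^\circ(a)\ge2\Lambda$. For such a phase, the left side of (9) is at least

$$B(2\Lambda-1-4\ln T)\ge B\Lambda.$$

Every phase except possibly the last ends with a restart. Combining (9) and (10) gives

$$\sum_{t=1}^T\tilde r_t(a)\le B\Lambda+71\sum_eE_e\qquad\text{on }\mathcal G.\tag{11}$$

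**Taking expectations.** We have

$$\sum_eE_e\le2\mathcal V+2\sum_e\frac{w_e}{D_e}\big(\tilde r(e)-g(e)\big)^2.$$

The variables $\tilde r_t(a)-g_t(a)$ are martingale differences. Since $\tilde r_t(a)g_t(a)=0$, their conditional second moments are at most $4/q_t(a)$. The weight of an epoch is known at its start, and whether it contains round $t$ is known before that round. Orthogonality of martingale differences therefore gives

$$\mathbb E\sum_e\frac{w_e}{D_e}\big(\tilde r(e)-g(e)\big)^2\le\mathbb E\sum_{t,a}\frac{4w_t(a)}{B\,q_t(a)}\le\frac{16\Lambda KT}B\le\frac M{142}.$$

Finally, $\mathbb E\,\tilde r_t(a)=\mathbb E\,r_t(a)$, and $\sum_t\tilde r_t(a)\le2T$ always. With (11) and $\mathbb P(\mathcal G^c)\le2/T$, we obtain

$$\mathbb E\sum_tr_t(a)\le B\Lambda+M+4+142\,\mathbb E[\mathbb 1_{\mathcal G}\mathcal V].$$

The lemma follows because $M+4\le B\Lambda$. ∎

### B.3 Proof of Lemma 4.3

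Let $\chi_e$ indicate that $e$ is watched. Given $\mathcal B$, these indicators are independent with means $w_e/(4\Lambda)$. The means of the epochs containing any one round sum to at most 1.

Let $\mathcal H$ be the event that at most $\Lambda$ actions are watched in every round. A union bound over rounds and over sets of $\Lambda+1$ actions gives

$$\mathbb P(\mathcal H^c\mid\mathcal B)\le T/(\Lambda+1)!\le T^{-9}.$$

Write $\bar{\mathbb E}$ for expectation given $\mathcal B$ and all $\chi_e$, and work on $\mathcal G\cap\mathcal H$. Under this conditioning the epochs and all the $g_t(a)$ are fixed. In a round with $J_t=0$, the action is still drawn from $p_t$ and the observation from $P_{t,A_t}$. By (3),

$$\Pi=\frac\kappa2\sum_e\chi_e\sum_{t\in e}(2+u_t)\,g_t,\tag{12}$$

where we omit the action of $e$ from the notation.

**One watched epoch.** We have $p_t\ge q_t/2$, and $p_t(a)\ge\kappa$ for watched $a$. Hence

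$$|\hat g_t|\le12\Lambda\|f\|_\infty,\qquad\bar{\mathbb E}[\hat g_t^2\mid\text{past}]\le32\Lambda\,v(f).\tag{13}$$

The conditional mean of $\hat g_t$ is

$$m_t=2(1-J_t)\Big(\sum_{a'}q_t(a')P_{t,a'}f-P_{t,a}f\Big).$$

It is $\mathcal B$-measurable, and $|m_t-g_t|\le2b(f)\le\beta$ with $\beta=2M/\sqrt{dT}$. Thus $\bar{\mathbb E}X_t$ is the quantity $\bar X_t$ of Lemma A.3. Put $I_e=\sum_{t\in e}\bar X_tg_t$ and $\nu_e=3|e|M^2/T$. The lemma gives

$$I_e+\nu_e\ge\max\Big\{\frac{g(e)^2}4,\ \frac1{2d}\sum_sY_s^2\Big\}.\tag{14}$$

Next we show that clipping is negligible. By summation by parts, $|\bar X_t|$ is at most twice the largest absolute initial sum of $m$. So (6) gives

$$|\bar X_t|\le2(2\varepsilon D_e+d\beta)\le6\varepsilon D_e.$$

For fixed $t$, apply Lemma A.1 to $X_t-\bar X_t=\sum_{s<t}\rho^{t-s}(\hat g_s-m_s)$, using (1) and (13). With probability at least $1-2T^{-10}$,

$$|X_t-\bar X_t|\le18\Lambda^2M\le2\varepsilon D_e,\tag{15}$$

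and then the bet is not clipped. Also $|X_t|\le8\varepsilon D_eT$ always. Hence $\bar{\mathbb E}u_t$ is within $2T^{-9}$ of $\bar X_t/(8\varepsilon D_e)$. The total effect of these errors on (12) is at most 1.

Combining (12) and (14), and weakening the constants for later use, we get

$$\bar{\mathbb E}\,\Pi\ge\sum_e\chi_e\Gamma_e-2\Lambda M,\qquad\Gamma_e=\kappa g(e)+\frac\kappa{16\varepsilon D_e}\Big(\frac{g(e)^2}8-\frac{5|e|M^2}T\Big).\tag{16}$$

**Averaging over the watched epochs.** On $\mathcal G$, (6) gives $\Gamma_e\le2\kappa|g(e)|\le|e|$, so $\sum_e\chi_e\Gamma_e\le KT$. Also $\Pi\ge-T$ always. The bounds on the probabilities of $\mathcal G^c$ and $\mathcal H^c$ therefore give

$$\mathbb E\,\Pi\ge\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_e\frac{w_e}{4\Lambda}\Gamma_e\Big]-2\Lambda M-4 .$$

The terms $\kappa g(e)$ cancel, because $\sum_aw_t(a)g_t(a)=0$ in every round. Let $c=\kappa/(64\varepsilon\Lambda)=2^{19}/384$. Since $\sum_ew_e|e|/D_e\le4\Lambda T/B$,

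$$\sum_e\frac{w_e}{4\Lambda}\Gamma_e\ge\frac c8\,\mathcal V-\frac{20c\Lambda M^2}B\ge142\,\mathcal V-M .$$

The lemma follows because $M+4\le\Lambda M$. ∎

### B.4 Proof of Theorem 4.5

**The variant.** Use $h=0$. There are then no alarms, so every epoch coincides with a block. Let

$$H=20\Lambda^2M_0,\qquad\eta=\frac1{64\Lambda^2H^2}.$$

Run the recursion (4) for every $f\in\mathcal F$, and let $Z_t^f(a)$ be its value clipped to $[-H,H]$. In block $j$, bet

$$u_t(a)=\frac{\sum_f\pi_j(f)Z_t^f(a)}{8\varepsilon D(w_t(a))},$$

where $\pi_j$ is a distribution on $\mathcal F$ defined next. The bet lies in $[-1,1]$ because $H\le8\varepsilon B$.

Let $\hat g_t^\ell$ be the estimate in (4) with $\ell_t$ in place of $f(S_t)$. Define the reward of $f$ in block $j$ by

$$y_j(f)=\sum_{e\text{ in block }j}\chi_e\frac B{D_e}\sum_{t\in e}Z_t^f\,\hat g_t^\ell .$$

It is known at the end of block $j+1$. We run Prod (Cesa-Bianchi et al., 2007) separately on odd and even blocks. That is, $\pi_1$ and $\pi_2$ are uniform, and $\pi_{j+2}(f)\propto\pi_j(f)(1+\eta y_j(f))$.

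**Analysis.** The base learner and the watching decisions do not depend on the bets. It therefore suffices to prove (16) on $\mathcal G\cap\mathcal H$.

The estimate $\hat g^\ell_t$ has conditional mean $g_t$, and it satisfies (13) with $\|f\|_\infty$ and $v(f)$ replaced by 1. So (12) gives

$$\bar{\mathbb E}\,\Pi=\kappa\sum_e\chi_eg(e)+\frac\kappa{16\varepsilon B}\,\bar{\mathbb E}\sum_j\langle\pi_j,y_j\rangle.\tag{17}$$

Also $\eta|y_j(f)|\le12\eta\Lambda^2dH\le1/2$. Apply $x-x^2\le\ln(1+x)\le x$ to the total weight of each copy of Prod. This gives, for every $f\in\mathcal F$,

$$\sum_j\langle\pi_j,y_j\rangle\ge\sum_j\big(y_j(f)-\eta y_j(f)^2\big)-\frac{2\ln N}\eta.\tag{18}$$

Now let $f$ be the score in the hypothesis, and drop it from the notation. For a watched epoch $e$, inequality (14) still holds. Since $b(f)\le1$, we have $|\bar X_t|\le4d\le4M_0$. The first bound in (15) holds with $M_0$ in place of $M$. Hence $Z_t\ne X_t$ has probability at most $2T^{-10}$.

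Decompose

$$\sum_{t\in e}Z_t\hat g_t^\ell=I_e+\sum_{s\in e}(\hat g_s-m_s)Y_s+\sum_{t\in e}Z_t(\hat g_t^\ell-g_t)+\sum_{t\in e}(Z_t-X_t)g_t .$$

The two middle terms have mean zero. Put $U_e=I_e+2\nu_e$. By (14), $U_e\ge\max\{|I_e|,\nu_e\}$, and $\nu_e\ge6|e|$. We bound the second moments of the four terms in turn.

1. Since $|I_e|\le2dH\le H^2$, we have $I_e^2\le H^2U_e$.
2. By (13) and (14), the second term has second moment at most $32\Lambda(M_0^2/d)\sum_sY_s^2\le H^2U_e$.
3. The third has second moment at most $32\Lambda H^2|e|\le6\Lambda H^2U_e$.
4. The fourth is at most $T^2H$ in absolute value, and it is nonzero with probability at most $2T^{-9}$. So its second moment is at most $H^2U_e$, and its mean is at most $2HT^{-7}$ in absolute value.

The whole sum thus has second moment at most $4(3+6\Lambda)H^2U_e\le32\Lambda H^2U_e$. Each block has at most $\Lambda$ watched epochs, and $B/D_e\le1$. By Cauchy–Schwarz,

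$$\eta\,\bar{\mathbb E}\,y_j(f)^2\le\frac12\sum_{e\text{ in block }j}\chi_e\frac B{D_e}U_e .$$

By (14), $I_e-\frac12U_e\ge g(e)^2/8-\frac32\nu_e$. Inserting these bounds in (17) and (18), and using that there are at most $T^2$ epochs, we get

$$\bar{\mathbb E}\,\Pi\ge\sum_e\chi_e\Gamma_e-\frac\kappa{16\varepsilon B}\Big(2HT^{-5}+\frac{2\ln N}\eta\Big).$$

Since $\varepsilon B=2^{23}\Lambda^4M$ and $M_0^2\ln N\le M^2$, the subtracted term is at most $1+\Lambda M$. This proves (16). The rest of Appendix B.3 and Lemma 4.2 apply unchanged, so $\mathbb E[R_T]\le3B\Lambda$. ∎
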